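# The Log-Determinant Information Criterion for Polynomially Parametrized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of the design matrix control the capacity of a linear expansion. For nonlinear models it is customary to substitute the Jacobian at the fitted parameter. We justify this for every model that is quadratic in its $p$ parameters, with no assumption on the inputs, the curvature, or the training method. The Laplace evidence becomes a valid code length for Gaussian noise once its log-determinant $\Delta$ is replaced by $O(\log p)(1+\Delta)$. The order $\log p$ is optimal, and the statement fails for cubic models. More generally, derivatives up to order $s$ suffice for degree $2s$, with a factor $O(s^3\log p)$, and do not suffice for degree $2s+1$. We obtain covering number bounds, an oracle inequality for fixed design regression, and classification bounds that either use unlabelled data or apply to inputs with small error bars.

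## 1 INTRODUCTION

Counting parameters is a poor way to measure a model whose basis functions are nearly dependent on the sample. Smola, Shawe-Taylor, Schölkopf and Williamson [17] replaced the count by the spectrum of the design matrix, from which they bounded entropy numbers and generalization error. Their proof factorizes a linear operator, so it requires basis functions that are not themselves fitted.

For fitted basis functions, the same spectral formulas are widely applied to the Jacobian at the solution [13, 8]. Existing guarantees concern more specific situations. Ding et al. [4] treat flat minima in matrix recovery under assumptions on the measurements. Li and Xu [12] give pointwise bounds for fully connected networks in terms of their learned features. Kharel et al. [9] use the trained Jacobian in nonlinear least squares, with an effective dimension that also involves the Hessian of the objective.

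The underlying geometric question is how many different values a map can take at points where its Jacobian has few large singular values. This is the subject of Yomdin's quantitative Sard theorem [20]. Its constants grow exponentially with the number $p$ of parameters [11, Theorem G], and Barvinok's bound on the topology of $m$ quadrics is $p^{O(m)}$ [3]. Neither helps when $p$ exceeds the sample size $m$, since a sample has only $2^m$ labellings.

We prove a bound of the form $p^{O(k)}$ for all quadratic maps, where $k$ is a log-determinant computed from the Jacobian. It yields a model selection criterion that holds at all parameter values simultaneously. We also determine how many derivatives such a criterion needs for polynomial models of higher degree.

## 2 LINEAR EXPANSIONS

Let $X=(x_1,\dots,x_m)$ be the training inputs and $f_\theta$, $\theta\in\mathbb R^p$, a family of real functions. Its evaluation map is

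$$S_X(\theta):=(f_\theta(x_1),\dots,f_\theta(x_m)).$$

We write $\|\cdot\|$ for Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\varphi$ for the standard Gaussian density. Logarithms are natural, and $C,c$ denote positive universal constants. Noise level, margin and weight decay are set to one. Other fixed values are obtained by rescaling $f$ and $\theta$.

Call a penalty $\operatorname{pen}(\theta)$ *admissible* if

$$\int_{\mathbb R^m}\sup_\theta\ \varphi(y-S_X(\theta))\,e^{-\operatorname{pen}(\theta)}\,dy\le 1. \tag{1}$$

This is Kraft's inequality: the minimum over $\theta$ of the penalized negative log-likelihood is then a code length for the targets $y$.

Suppose that $S_X(\theta)=F\theta$ for a design matrix $F$. Completing the square shows that (1) holds with equality for

$$\operatorname{pen}(\theta)=\tfrac12\|\theta\|^2+\tfrac12\log\det(I+FF^\top). \tag{2}$$

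The determinant is a smoothed version of the products of singular values that govern the entropy numbers in [17]. Replacing $F$ in (2) by the Jacobian gives the Gauss–Newton form of the Laplace evidence [13, 8]. We ask whether anything like it remains admissible.

## 3 THE NONLINEAR PROBLEM

There are two obstacles. First, the Laplace approximation can be arbitrarily inaccurate. For $f_\theta(x_i)=B\theta_i^2$ the Jacobian vanishes at $\theta=0$, so (2) charges nothing there. Yet the true evidence for $y=0$ under a Gaussian prior tends to zero as $B\to\infty$. Without a curvature bound, comparing the model with its linearization is of no use.

Second, the leading singular directions of the Jacobian move with $\theta$. Specifying $k$ directions in $\mathbb R^m$ takes about $km$ numbers, far more than the penalty can pay for.

From now on, $f_\theta(x)$ is a polynomial in $\theta$ of degree at most $2s$, where $s\ge1$. Its coefficients are arbitrary measurable functions of $x$. Put $R_\theta^2:=\lfloor\|\theta\|^2\rfloor+1$ and

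$$\Phi_\theta(x):=\Big(\frac{R_\theta^{\,j-1}}{j!}\,\nabla_\theta^j f_\theta(x)\Big)_{j=1}^{s}\in\mathbb R^{p+\dots+p^s}.$$

The *design matrix* $F_\theta$ has rows $\Phi_\theta(x_i)$, and we set

$$\Delta(\theta):=\log\det(I+F_\theta F_\theta^\top).$$

For quadratic models $s=1$, and $F_\theta$ is simply the Jacobian.

**Example 1 (Sparsity Regularization)** *Let $f=\sum_i\alpha_if_i$ have design matrix $F$, and write $\alpha_i=a_i^2-b_i^2$ with $\theta=(a,b)$. When $a_ib_i=0$ for all $i$,*

$$\|\theta\|^2=\|\alpha\|_1,\qquad \Delta(\theta)=\log\det\big(I+4F\operatorname{diag}(|\alpha|)F^\top\big).$$

*Unused basis functions do not enter either quantity. Sharing a coefficient, with its sign, among copies of a basis function changes neither. The spectrum of $F$ itself has neither property.*

**Example 2 (Factorized Models)** *Functions $f_\theta(x)=\operatorname{tr}(U^\top G(x)V)$ with $\theta=(U,V)$ are quadratic. They include matrix completion, trace norm regularization, and two linear layers with arbitrary weight sharing. Networks $\sum_j\pm\langle w_j,x\rangle^2$ are also quadratic, as is the second order Taylor model of any smooth network.*

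**Example 3 (Higher Degree)** *Tensor factorizations and deep networks with polynomial activations are covered by taking $s$ to be half their degree in $\theta$, rounded up.*

## 4 GAUSSIAN INTEGRALS AND COVERS

For a nonempty set $T\subset\mathbb R^m$ define

$$\mathcal W(T):=\int\sup_{t\in T}\varphi(y-t)\,dy .$$

This is the Wills functional. Its role in coding is discussed in [15]. Let $g$ be a standard Gaussian vector. For $t_j\in T$ and disjoint sets $B_j$ we have $\mathcal W(T)\ge\sum_j\Pr\{t_j+g\in B_j\}$. Two choices of the $B_j$ will be needed.

If $T$ contains $N$ points at mutual distance at least $2\eta$, their Voronoi cells give

$$\mathcal W(T)\ge N\big(1-\tfrac N2e^{-\eta^2/2}\big). \tag{3}$$

Suppose instead that there is $t^0\in\mathbb R^m$ such that, for every $\sigma\in\{\pm1\}^m$, some $t\in T$ satisfies $\sigma_i(t_i-t_i^0)\ge1$ for all $i$. Then the orthants at $t^0$ give

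$$\mathcal W(T)\ge(2\cdot0.84)^m\ge e^{m/2}. \tag{4}$$

We rely on three published results.

**Proposition 1 (McMullen [14], Vitale [19])** *For nonempty bounded $T\subset\mathbb R^m$, $\ \log\mathcal W(T)\le\mathbb E\sup_{t\in T}\langle g,t\rangle$.*

**Proposition 2 (Tropp [18, Lemma 3.5.1 and Theorem 4.1.1])** *Independent random symmetric $q\times q$ matrices $Z_l$ with finite $\mathbb Ee^{Z_l}$ satisfy*

$$\mathbb E\operatorname{tr}\exp\sum_lZ_l\le\operatorname{tr}\exp\sum_l\log\mathbb Ee^{Z_l}.$$

*A symmetric $q\times q$ matrix $Y$ with centred, jointly Gaussian entries satisfies $\mathbb E\|Y\|\le\sqrt{2\log(2q)\,\|\mathbb EY^2\|}$.*

A class of maps into $\{0,1,*\}$ *shatters* a set if it realizes every $\{0,1\}$-pattern on it. Its VC dimension is the largest size of a shattered set.

**Proposition 3 (Alon, Hanneke, Holzman and Moran [1])** *Let such a class have VC dimension at most $d$ on $n$ points, where $d\ge1$ and $n\ge2$. There are at most $\exp(Cd\log^2n)$ maps into $\{0,1\}$ such that each member of the class agrees with one of them wherever its value is not $*$.*

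We also use the elementary inequality, valid for $M,M'\succeq0$ and $a\ge1$,

$$\log\det(I+a(M+M'))\le a\log\det(I+M)+a\log\det(I+M'). \tag{5}$$

## 5 THE MAIN RESULT

**Theorem 1** *There is a universal constant $C_0\ge2$ with the following property. Let $f_\theta$ have degree at most $2s$ in $\theta\in\mathbb R^p$, and put $L:=C_0s^3\log(2p)$. Then, for every sample $X$, the penalty*

$$\operatorname{pen}(\theta):=\tfrac12\|\theta\|^2+L\,\big(1+\Delta(\theta)\big) \tag{6}$$

*is admissible.*

The proof never describes the leading singular directions. It describes $O(\log p)$ random vectors that are nearly orthogonal to them, at a cost of $\Delta/2$ each. The following lemma shows that so few vectors already constrain the model enough.

**Lemma 1** *Let $Z$ be a symmetric $q\times q$ matrix with centred, jointly Gaussian entries. Let $Z_1,\dots,Z_r$ be independent copies of it, where $r:=\lceil24\log(4q)\rceil$. For $\tau>0$ put*

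$$H:=\tau I+\frac1{r\tau}\sum_{l=1}^rZ_l^2 .$$

*With probability at least $3/4$ over $Z_1,\dots,Z_r$,*

$$\mathbb E_Z\|H^{-1/2}ZH^{-1/2}\|\le\omega:=2\sqrt{2\log(2q)}. \tag{7}$$

The covariance of $Z$ is unrestricted, and $\frac1r\sum_lZ_l^2$ need not approximate $\mathbb EZ^2$. The lemma is a quantitative form of a fact going back to Flanders [5]: if $Z_1$ has maximal rank in a linear space of symmetric matrices, every member of the space vanishes as a form on $\ker Z_1$. The normalization in the proof is the matrix Dyson equation of free probability [7].

**Proof** The map $W\mapsto(\tau I+\mathbb E\,ZWZ)^{-1}$ sends the compact convex set $\{0\preceq W\preceq\tau^{-1}I\}$ continuously into itself. By Brouwer's theorem it has a fixed point $W$, which is positive definite. Put $Y:=W^{1/2}ZW^{1/2}$ and define $Y_l$ likewise. The fixed point equation becomes

$$\tau W+\mathbb EY^2=I. \tag{8}$$

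Write $Y=\sum_ig_iB_i$ with independent standard normal $g_i$ and symmetric $B_i$. Then $\sum_iB_i^2\preceq I$, and

$$\mathbb EY^4=\sum_{i,j}B_i^2B_j^2+\sum_{i,j}B_iB_j^2B_i+\sum_{i,j}B_iB_jB_iB_j .$$

The first two sums are each at most $I$. The second minus the third equals $\frac12\sum_{i,j}[B_i,B_j][B_i,B_j]^\top\succeq0$, where the brackets denote commutators. Hence $\mathbb EY^4\preceq3I$.

The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$ now give, for $t>0$,

$$\log\mathbb Ee^{-tY^2}\preceq-t\,\mathbb EY^2+\tfrac32t^2I .$$

Apply Proposition 2 to the matrices $-tY_l^2$ together with the constant matrix $tr\,\mathbb EY^2$, the product of $t$, $r$ and $\mathbb EY^2$. With $t=1/6$, Markov's inequality yields

$$\Pr\Big\{\lambda_{\max}\Big(r\,\mathbb EY^2-\sum_lY_l^2\Big)\ge\frac r2\Big\}\le qe^{3rt^2/2-rt/2}=qe^{-r/24}\le\frac14 .$$

Outside this event, (8) gives $\tau W+\frac1r\sum_lY_l^2\succeq\frac12I$. Conjugating by $W^{-1/2}$ and using $W\preceq\tau^{-1}I$, we get

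$$\tfrac12W^{-1}\preceq\tau I+\frac1r\sum_lZ_lWZ_l\preceq H .$$

Therefore $\|H^{-1/2}ZH^{-1/2}\|\le2\|Y\|$, and the second part of Proposition 2 gives (7). ∎

We next treat models that are linear in a positive semidefinite matrix.

**Proposition 4** *Let $A_1,\dots,A_m$ be symmetric $q\times q$ matrices. For $\rho\succeq0$ put $\Psi(\rho):=(\operatorname{tr}A_i\rho)_i$ and $K(\rho):=(\operatorname{tr}A_iA_j\rho)_{ij}$. Then*

$$\int\sup_{\rho\succeq0}\varphi(y-\Psi(\rho))\exp\Big(-\tfrac12\operatorname{tr}\rho-160\log(2q)\big(1+\log\det(I+K(\rho))\big)\Big)dy\le1 .$$

**Proof** Take $r$ and $\omega$ from Lemma 1, and put $\kappa:=\omega+1$ and $\tau:=1/(2\kappa)$. For $w\in\mathbb R^m$ write $A(w):=\sum_iw_iA_i$. For $u=(u_1,\dots,u_r)\in(\mathbb R^m)^r$ define

$$H_u:=\tau I+\frac1{r\tau}\sum_lA(u_l)^2,\qquad h_u(y):=\sup_{\rho\succeq0}\varphi(y-\Psi(\rho))\,e^{-\kappa\operatorname{tr}H_u\rho},$$

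and $N_u:=\int h_u\in[1,\infty]$. The function $h_u(y)$ is lower semicontinuous in $(u,y)$, hence measurable. Let

$$Q(y):=\mathbb E_u\big[h_u(y)/N_u\big],$$

where $u$ is standard Gaussian and $1/\infty=0$. Since $\int Q\le1$, it suffices to show that $Q$ dominates the integrand.

Fix $\rho$. The matrix $K=K(\rho)$ is the Gram matrix of the $A_i\rho^{1/2}$, so $K\succeq0$. Put $\Gamma:=(I+K)^{-1}$ and $\Delta:=\log\det(I+K)$. Let $\nu$ be the law under which the $u_l$ are independent $N(0,\Gamma)$. Its density with respect to the standard Gaussian law is

$$e^{r\Delta/2}\exp\Big(-\tfrac12\sum_lu_l^\top Ku_l\Big)\le e^{r\Delta/2}. \tag{9}$$

Under $\nu$ we have $\mathbb E\operatorname{tr}A(u_l)^2\rho=\operatorname{tr}\Gamma K\le\Delta$, because $x/(1+x)\le\log(1+x)$. By Markov's inequality, with $\nu$-probability at least $3/4$,

$$\kappa\operatorname{tr}H_u\rho\le\tfrac12\operatorname{tr}\rho+8\kappa^2\Delta. \tag{10}$$

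Lemma 1 applies to $Z=A(\Gamma^{1/2}g)$ and $H=H_u$. So (7) and (10) hold together on a set of $\nu$-measure at least $1/2$. Fix $u$ in this set.

For integers $j\ge1$ let $T_j:=\{\Psi(\rho'):\rho'\succeq0,\ \operatorname{tr}H_u\rho'\le j\}$. These sets are bounded, and for each such $\rho'$,

$$\langle g,\Gamma^{1/2}\Psi(\rho')\rangle=\operatorname{tr}Z\rho'\le j\,\|H_u^{-1/2}ZH_u^{-1/2}\|.$$

Proposition 1 and (7) give $\mathcal W(\Gamma^{1/2}T_j)\le e^{j\omega}$. Since $\Gamma\preceq I$, we have $\varphi(y-t)\le\varphi(\Gamma^{1/2}(y-t))$. A change of variables then gives $\mathcal W(T_j)\le e^{\Delta/2+j\omega}$. Consequently

$$N_u\le\sum_{j\ge1}e^{-\kappa(j-1)}\mathcal W(T_j)\le2e^{\omega+\Delta/2}. \tag{11}$$

Combining (9), (10) and (11), we find for every $y$ that

$$Q(y)\ge\tfrac14e^{-\omega}\,\varphi(y-\Psi(\rho))\exp\Big(-\tfrac12\operatorname{tr}\rho-\big(8\kappa^2+\tfrac{r+1}2\big)\Delta\Big).$$

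Both $8\kappa^2+(r+1)/2$ and $\omega+\log4$ are at most $160\log(2q)$. ∎

**Proof of Theorem 1** Fix an integer $n\ge1$ and consider the parameters with $R_\theta^2=n$. On the unit ball put

$$G(z):=S_X(\sqrt n\,z),\qquad D_z:=\big[\nabla^jG(z)/j!\big]_{j=1}^s .$$

For $\theta=\sqrt n\,z$ with $R^2_\theta=n$ we have $D_z=\sqrt n\,F_\theta$. Let $z_0$ minimize $\log\det(I+D_zD_z^\top/n)$ over the closed unit ball.

The polynomial $G$ is the diagonal of a symmetric map that is affine in each of $2s$ arguments. Let $\Pi(z,z')$ be the value of this map at $s$ copies of $z$ and $s$ copies of $z'$. Then $\Pi$ is symmetric, has degree at most $s$ in each variable, and satisfies $\Pi(z,z)=G(z)$.

Expand in powers of $z'-z$. The term of order $j$ occurs $\binom sj$ times in $\Pi(z,z')$ and $\binom{2s}j$ times in $G(z')$. Hence

$$\Pi(z,z')=G(z)+D_z\,v(z'-z),\qquad v(\zeta):=(c_j\zeta^{\otimes j})_{j=1}^s,\qquad c_j:=\tbinom sj\big/\tbinom{2s}j\le2^{-j}. \tag{12}$$

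Let $\psi(z):=(1,z,\dots,z^{\otimes s})$. These vectors span a space $V$ of dimension $q=\binom{p+s}s$, so $\log(2q)\le2s\log(2p)$. Every polynomial of degree at most $s$ is a linear function of $\psi$. With $\beta:=n/(2s+2)$, there are therefore symmetric operators $A_i$ on $V$ such that

$$\beta\,\langle\psi(z),A_i\psi(z')\rangle=\Pi_i(z,z')-G_i(z_0).$$

For $\rho_z:=\beta\,\psi(z)\psi(z)^\top$ we obtain

$$\Psi(\rho_z)=G(z)-G(z_0),\qquad\operatorname{tr}\rho_z\le n/2,\qquad K(\rho_z)=JJ^\top/\beta,$$

where $J:V\to\mathbb R^m$ is the linear map with $J\psi(z')=\Pi(z,z')-G(z_0)$. By (12) and the symmetry $\Pi(z,z_0)=\Pi(z_0,z)$,

$$J\psi(z')=D_z\big(v(z'-z)-v(z_0-z)\big)+D_{z_0}\,v(z-z_0).$$

Each of the three vectors $v(\cdot)$ here is the image of $\psi(z')$ under a linear map of norm at most $\sqrt s$. For the first, expand $(z'-z)^{\otimes j}$ into $2^j$ terms. Each term arises from a block of $\psi(z')$ by tensoring with copies of $-z$ and permuting factors, which is a contraction, and $c_j\le2^{-j}$. The other two are fixed vectors of norm at most $\sqrt s$, multiplied by the first coordinate of $\psi(z')$.

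It follows that $JJ^\top\preceq5s\,(D_zD_z^\top+D_{z_0}D_{z_0}^\top)$. Since $5s/\beta\le20s^2/n$, inequality (5) and the choice of $z_0$ give

$$\log\det(I+K(\rho_z))\le40s^2\Delta(\theta).$$

Apply Proposition 4 and translate $y$ by $G(z_0)$. With $L_0:=12800\,s^3\log(2p)$,

$$\int\sup_{R_\theta^2=n}\varphi(y-S_X(\theta))\,e^{-L_0(1+\Delta(\theta))}\,dy\le e^{n/4}.$$

These parameters satisfy $\|\theta\|^2\ge n-1$, and $\sum_{n\ge1}e^{n/4-(n-1)/2}<e^2$. So (1) holds whenever $L\ge L_0+2$. ∎

For the applications we need a rescaled form. Let $t>0$ and let $a\ge1$ be an integer. Apply Theorem 1 to the model $\theta'\mapsto tf_{\theta'/\sqrt a}$ and put $\theta'=\sqrt a\,\theta$. Since $R_{\theta'}^2\le aR_\theta^2$, each block of the design matrix is multiplied by at most $t/\sqrt a$. Thus

$$\int\sup_\theta\varphi(y-tS_X(\theta))\exp\Big(-\tfrac a2\|\theta\|^2-L-L\log\det\big(I+\tfrac{t^2}aF_\theta F_\theta^\top\big)\Big)dy\le1. \tag{13}$$

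**Corollary 1 (Covering Numbers)** *Let $f_\theta$ have degree at most $2s$, let $\epsilon>0$ and $k\ge1$, and put*

$$\Theta:=\{\theta:\|\theta\|<1,\ \log\det(I+\epsilon^{-2}F_\theta F_\theta^\top)\le k\}.$$

*Then $S_X(\Theta)$ can be covered by at most $e^{70Lk}$ Euclidean balls of radius $\epsilon$.*

**Proof** Assume $\Theta$ is nonempty, and take $a=\lceil34Lk\rceil$ and $t=4\sqrt a/\epsilon$. By (5), the penalty in (13) is at most $a/2+17Lk\le a$ on $\Theta$. Hence $\mathcal W(tS_X(\Theta))\le e^a$. If $S_X(\Theta)$ contained $N=\lfloor e^{2a}\rfloor$ points more than $\epsilon$ apart, (3) with $\eta=2\sqrt a$ would give $\mathcal W(tS_X(\Theta))\ge N/2>e^a$. A maximal separated set is therefore a cover with fewer than $e^{2a}\le e^{70Lk}$ points. ∎

For $s=1$ this is the bound announced in the introduction. It involves neither $m$ nor the size of the coefficients of the map. Yomdin's bound has the better exponent when the map is fixed and $\epsilon\to0$. Corollary 1 addresses the opposite regime, in which $m$ and $p$ are large compared with $k$.

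Both the logarithm and the restriction on the degree are needed.

**Proposition 5 (Sharpness)**

1. *For arbitrarily large $p$ there are quadratic models for which (6), with $s=1$, is admissible only if $L\ge c\log p$.*
2. *For all $s$ and $p$ there is a model of degree $2s+1$ for which (6), with derivatives up to order $s$, is admissible only if $L\ge p/2-1/8$.*

**Proof** For part 1 let $p=m=N^2$ and $f_\theta(x_i)=4\theta_i^2/\sqrt{\log N}$. Divide the coordinates into $N$ blocks of size $N$. Consider the parameters that equal $\sqrt{\log N}$ at one coordinate of each block and vanish elsewhere. They have $\|\theta\|^2=N\log N$ and $\Delta(\theta)=N\log65$.

Within a block, the $N$ possible value vectors are at mutual distance $4\sqrt{2\log N}$, so (3) gives $\mathcal W\ge N/2$. The functional $\mathcal W$ is multiplicative over blocks. Admissibility thus forces

$$N\log(N/2)\le\tfrac12N\log N+L(1+N\log65),$$

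which proves the claim for large $N$.

For part 2 let $\chi$ be the odd polynomial with $\chi(1)=1$ whose derivative is proportional to $(1-t^2)^s$. Put $m=p$ and $f_\theta(x_i)=\chi(2\sqrt p\,\theta_i)$. At the points $\theta\in\{\pm1/(2\sqrt p)\}^p$ we have $F_\theta=0$ and $\|\theta\|^2=1/4$, while $S_X(\theta)$ runs through all sign vectors. By (4), $L+1/8\ge p/2$. ∎

The first construction reflects the risk inflation known from variable selection [6]. The second adapts Kupka's cubic counterexample to Sard's theorem [10].

Proposition 4 also covers ReLU networks $f_\theta(x)=\sum_ja_j\max(0,\langle w_j,x\rangle)$ with $x\in\mathbb R^d$, through the grouping by activation patterns of [16]. There are at most $(m+1)^d$ patterns $\pi=(1\{\langle w,x_i\rangle>0\})_i$. Give $A_i$ one diagonal block $\frac{\pi_i}2\left(\begin{smallmatrix}0&x_i^\top\\x_i&0\end{smallmatrix}\right)$ for each pattern. Place each $(a_j,w_j)$ in the block of its own pattern, and let $\rho$ be the sum of the outer products of these vectors. Then $\operatorname{tr}\rho=\|\theta\|^2$, $\Psi(\rho)=S_X(\theta)$ and $K(\rho)=F_\theta F_\theta^\top/4$, where $F_\theta$ is the Jacobian with derivative zero at kinks. So (6) is admissible with $L=Cd\log(2m)$, whatever the width.

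## 6 ERROR BOUNDS

We return to the models of Theorem 1, with $L$ and $\operatorname{pen}$ as defined there. For regression, the method of Barron and Cover [2] turns admissibility into an oracle inequality.

**Theorem 2** *Fix $X$ and let $y=\mu+\xi$, where $\mu\in\mathbb R^m$ is arbitrary and $\xi$ is standard Gaussian. Let the estimator $\hat\theta$ minimize*

$$\operatorname{crit}(\theta):=\|y-S_X(\theta)\|^2+4\operatorname{pen}(\theta)$$

*to within $1$. Then*

$$\mathbb E\|S_X(\hat\theta)-\mu\|^2\le\inf_\theta\Big\{2\|S_X(\theta)-\mu\|^2+8\operatorname{pen}(\theta)\Big\}+2 .$$

**Proof** Put $d_\theta:=S_X(\theta)-\mu$. Use (13) with $a=1$ and $t=1/2$, and write the integration variable as $\mu/2+\xi$. This gives

$$\mathbb E\sup_\theta\exp\big(\tfrac12\langle\xi,d_\theta\rangle-\tfrac18\|d_\theta\|^2-\operatorname{pen}(\theta)\big)\le1 .$$

The exponent equals $\frac18\|d_\theta\|^2-\frac14(\operatorname{crit}(\theta)-\|\xi\|^2)$. By Jensen's inequality, for every fixed $\theta$,

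$$\mathbb E\|d_{\hat\theta}\|^2\le2\,\mathbb E\big[\operatorname{crit}(\hat\theta)-\|\xi\|^2\big]\le2\big(\|d_\theta\|^2+4\operatorname{pen}(\theta)+1\big).\qquad∎$$

At new inputs, the training spectrum alone cannot bound the error of every parameter. Let $x$ be uniform on $\{1,\dots,2m\}$, let all labels be $1$, and take $f_\theta(x)=1-4m\theta_x^2$. Set $\theta_x=0$ on the training inputs and $\theta_x=(2m)^{-1/2}$ elsewhere. Then $\|\theta\|\le1$, $\Delta(\theta)=0$ and all training margins are one, but the error is at least $1/2$.

This failure can be detected without labels. Given a matrix $M\succeq I$, say that $(\theta,M)$ *accepts* $x$ if

$$\Phi_\theta(x)^\top M^{-1}\Phi_\theta(x)\le1,$$

and put $U(\theta,M):=1+\|\theta\|^2+\log\det M$. The natural choice is $M=I+F_\theta^\top F_\theta$. It accepts every training input and has $\log\det M=\Delta(\theta)$. For $s=1$ the quadratic form above is then the usual linearized Laplace variance.

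**Theorem 3** *Let $(x_i,y_i)$, $i\le m$, be drawn independently from a distribution $P$ with labels $\pm1$, and let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$.*

1. *Simultaneously for all $\theta$ and all $M\succeq I$,*

$$P\{yf_\theta(x)\le0\text{ and }x\text{ is accepted}\}\le\frac Cm\Big(b+L\,U(\theta,M)\log^2(2m)+\log\frac1\delta\Big),$$

*where $b$ counts the training examples that are not accepted or have $y_if_\theta(x_i)<1$.*

2. *Let $\theta$ be computed from the training sample by any given rule. Let $\Delta'(\theta)$ be the log-determinant on the training inputs together with $m$ further independent unlabelled inputs from $P$. Then*

$$P\{yf_\theta(x)\le0\}\le\frac Cm\Big(b+L\big(1+\|\theta\|^2+\Delta'(\theta)\big)\log^2(2m)+\log\frac1\delta\Big),$$

*where $b$ counts the training examples with $y_if_\theta(x_i)<1$.*

**Proof** For accepted $x$, let $h_{\theta,M}(x,y)$ be $0$ if $yf_\theta(x)\ge1$ and $1$ if $yf_\theta(x)\le0$. In all other cases let it be $*$. For integers $k\ge1$ put $\mathcal H_k:=\{h_{\theta,M}:U(\theta,M)\le k\}$.

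We first bound the VC dimension of $\mathcal H_k$. Suppose it shatters $n$ examples. A pair $(\theta,M)$ realizing a pattern accepts all of them. Its design matrix $F$ on these examples therefore satisfies, for $\lambda>0$,

$$\log\det(I+\lambda FF^\top)\le\log\det(M+\lambda F^\top F)\le\log\det M+\lambda\operatorname{tr}(M^{-1}F^\top F)\le k+\lambda n .$$

Apply (13) on the $n$ examples with $t=2$ and $a=\lceil16L\rceil$. The penalty of each realizing parameter is at most $10.5Lk+n/4$. The vectors $2S_X(\theta)$ satisfy the hypothesis of (4), with $t^0$ the vector of labels. Hence $n/2\le10.5Lk+n/4$, that is, $n\le42Lk$.

Now draw $2m$ examples, of which the first $m$ form the training sample. Pair example $i$ with example $m+i$ and condition on the unordered pairs. Proposition 3 extends $\mathcal H_k$ on these points to a binary class $\bar{\mathcal H}_k$ with $\log|\bar{\mathcal H}_k|\le CLk\log^2(2m)$.

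For a member of $\bar{\mathcal H}_k$, let $N_1$ and $N_2$ count its ones on the two halves. Under independent swaps within the pairs, $\mathbb Ee^{(N_2-2N_1)/3}\le1$, because $e^{1/3}+e^{-2/3}<2$. So with probability at least $1-2^{-k}\delta$, every member satisfies

$$N_2\le2N_1+3\log\big(2^k|\bar{\mathcal H}_k|/\delta\big).$$

Let $b'$ count the accepted errors of $(\theta,M)$ on the second half. An extension of $h_{\theta,M}$ has $N_1\le b$ and $N_2\ge b'$. Taking a union over $k$, with probability at least $1-\delta$ all $(\theta,M)$ satisfy

$$b'\le B:=2b+C\big(L\,U(\theta,M)\log^2(2m)+\log(1/\delta)\big). \tag{14}$$

We may take $C$ so large that $B\ge4$.

For part 1, suppose that, given the training sample, some $(\theta,M)$ has probability of an accepted error greater than $2B/m$. By Chebyshev's inequality it violates (14) with conditional probability at least $1/2$. Such training samples therefore have probability at most $2\delta$. The events involved are projections of Borel conditions on the coefficients, so they are measurable for the completed measure.

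For part 2, let the unlabelled inputs be those of the second half, and take $M=I+\sum_{i\le2m}\Phi_\theta(x_i)\Phi_\theta(x_i)^\top$ in (14). All $2m$ inputs are accepted, and $\log\det M=\Delta'(\theta)$. Given the training sample, $b'$ is binomial with mean $mP\{yf_\theta(x)\le0\}$. By the Chernoff bound, this mean is at most $2b'+8\log(1/\delta)$ with probability at least $1-\delta$. Replacing $\delta$ by $\delta/2$ completes both parts. ∎

## 7 DISCUSSION

The spectral approach of [17] extends to fitted basis functions. For every quadratic model, one Jacobian evaluated at the chosen parameter gives an admissible penalty, and the price of the nonlinearity is a factor of order $\log p$ on the log-determinant. For general polynomial models the number of derivatives needed is half the degree, rounded up. In particular, a guarantee based on the Jacobian alone for models of degree three or more must use further structure or further information about training.

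The constants are large, so the results establish rates rather than numerically tight predictions. For fixed $s$ the criterion is easy to evaluate, but we give no efficient method for minimizing it. We do not know whether the factor $s^3$ or the weights $R_\theta^{\,j-1}$ can be reduced. We also leave open whether the log-determinant can keep its coefficient $1/2$ from (2), with the factor $\log p$ charged only to the effective number of parameters $\operatorname{tr}F_\theta F_\theta^\top(I+F_\theta F_\theta^\top)^{-1}$.
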